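\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ptime}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\CH}{\mathbf{CH}}
\newcommand{\BQP}{\mathbf{BQP}}
\newcommand{\QSZK}{\mathbf{QSZK}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\NC}{\mathbf{NC}^1}
\newcommand{\qTC}{\mathbf{qTC}^0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
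\newcommand{\E}{\mathbb{E}}
\newcommand{\bit}{\{0,1\}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{\textbf{Mixed States Can Be PSPACE-Hard to Learn Even When P = PP}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hiroka and Hsieh showed that every efficiently generatable family of pure states can be learned in quantum polynomial time with a $\PP$ oracle, and asked what is needed for mixed states. The recent solution of the unitary synthesis problem leads to a $\PSPACE$ upper bound, and leaves open whether counting suffices.

We give a negative answer for relativizing algorithms, assuming that $\NC$ has no constant-depth threshold circuits of quasipolynomial size. We construct a classical oracle relative to which
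\[
\Ptime=\PP\neq\QSZK=\PSPACE .
\]
Relative to this oracle, pure states are easy to learn, while properly learning mixed states is $\PSPACE$-hard. Moreover, on infinitely many input lengths, even improper learning of mixed states is hard on average, and EFI pairs and single-copy pseudorandom states are secure. These hold on all large lengths if the circuit lower bound does. The oracle can be built on top of any given language, and in this form the circuit assumption is also necessary.

The main step is unconditional. We reduce worst-case formula evaluation, in constant depth, to distinguishing two ensembles of bipartite states given by their full amplitude tables. One ensemble is almost maximally entangled, and the other has small Schmidt rank.
\end{abstract}

\section{Introduction}

Classical learning theory has a familiar ceiling. An $\NP$ oracle finds a short hypothesis consistent with the data, and this suffices to PAC learn every efficient program~\cite{Val84,BEHW87}. The same oracle inverts every one-way function. Thus a single collapse, $\Ptime=\NP$, removes both the hardness of learning and computational cryptography. One would like to know which class plays this role when the data are quantum states.

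In quantum state learning, a known quantum polynomial-time (QPT) algorithm maps a string $x$ to a state $\psi_x$. The learner receives copies of $\psi_x$ and has to describe a nearby state. Polynomially many copies carry enough information~\cite{CL21,BO21}, but in a relativized world even $\BQP=\mathbf{QMA}$ does not make the task easy~\cite{Kre21}. Hiroka and Hsieh~\cite{HH24} proved that a $\PP$ oracle suffices whenever the states are pure. This fits a broader pattern: pseudorandom states, pure one-way state generators and one-way puzzles are all broken by $\PP$~\cite{Kre21,CGG23,GMMY24}.

For mixed states, \cite{HH24} gave no upper bound. They observed that a proper learner breaks EFI pairs, which are equivalent to quantum commitments~\cite{BCQ23} and were then conjectured to resist all classical oracles~\cite{LMW24}. They asked for the complexity of proper learning, and whether improper learning reduces to a classical language. The situation has since changed. OpenAI announced a solution to the unitary synthesis problem~\cite{Ope26}, and He, Ou and Zhao~\cite{HOZ26} used it to break EFI pairs with a $\PSPACE$ oracle. Their result also yields a learner (Theorem~\ref{thm:upper}). So some classical language does help, and the question is which one.
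\begin{center}
\emph{Does a counting oracle suffice to learn mixed states, as it does for pure states,\\ or is the full power of $\PSPACE$ needed?}
\end{center}
The same gap appears in cryptography, where security of EFI pairs against many $\PP$ queries has remained open~\cite{GMMY24,Bat26}.
\begin{center}
\emph{Can quantum cryptography exist in a world where $\Ptime=\PP$?}
\end{center}

\subsection{Our Results}

We settle both questions in the relativized setting, up to a classical circuit lower bound that we show is unavoidable. Let $\qTC$ be the class of languages with non-uniform threshold circuits of constant depth and quasipolynomial size. Let $\CH=\PP\cup\PP^{\PP}\cup\cdots$ be the counting hierarchy. Our assumption is $\NC\not\subseteq\qTC$, the circuit counterpart of $\CH\neq\PSPACE$.

\begin{table}[h]
\centering
\begin{tabularx}{\textwidth}{Xll}
\toprule
\textbf{Task} & \textbf{Sufficient oracle} & \textbf{Relative to our oracle}\\
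\midrule
Learning pure states & $\PP$~\cite{HH24} & Easy\\
Properly learning mixed states & $\PSPACE$ (Theorem~\ref{thm:upper}) & $\PSPACE$-hard\\
Improperly learning mixed states & $\PSPACE$ (Theorem~\ref{thm:upper}) & Hard on average with $\CH$\\
Breaking EFI pairs & $\PSPACE$~\cite{HOZ26} & Hard with $\CH$\\
\bottomrule
\end{tabularx}
\caption{Oracles for state learning. The last column assumes $\NC\not\subseteq\qTC$ (Theorem~\ref{thm:main}).}
\end{table}

\begin{enumerate}
\item In Section~\ref{sec:oracle}, under this assumption, we construct a classical oracle relative to which
\[
\Ptime=\PP=\CH\neq\QSZK=\PSPACE .
\]
The learner of \cite{HH24} and the attacks of \cite{Kre21,CGG23} relativize. Hence in this world all efficiently generatable pure states are learnable, and one-way puzzles do not exist. Nevertheless, properly learning mixed states is $\PSPACE$-hard, and improperly learning them is hard on average. EFI pairs and single-copy pseudorandom states exist, and are secure against adversaries with quantum advice and polynomially many superposition queries. The average-case and cryptographic statements hold on an infinite set of lengths, and on all large lengths under the almost-everywhere form of the assumption.

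\item In Section~\ref{sec:spectra}, we prove the unconditional reduction behind the oracle. As a by-product, approximating the trace norm of an explicitly given $N\times N$ matrix within a factor $N^{1/2-\epsilon}$ is $\NC$-hard under non-uniform constant-depth threshold reductions. The same holds for approximating entanglement entropy within $(1/2-\epsilon)\log N$. Both problems become easy at $\epsilon=0$.

\item In Section~\ref{sec:converse}, we derive the $\PSPACE$ learner from \cite{HOZ26} and prove a converse. The statement $\NC\not\subseteq\qTC$ holds \emph{if and only if} every language extends to an oracle relative to which $\Ptime=\PP$ and mixed states are hard to learn. The equivalence also holds with EFI pairs, or with $\QSZK\neq\Ptime$, in place of learning.
\end{enumerate}

\subsection{Technical Overview}

\paragraph{\emph{Hiding a spectrum from threshold circuits.}}
Our oracle lists the entries of an exponentially large matrix $A\in\R^{N\times N}$ with $\|A\|_F=1$. The generator prepares $\sum_{i,j}A_{ij}\ket{i}\ket{j}$ and outputs its first half, $\rho=AA^\top$. A computation in $\CH$ is a $\qTC$ circuit that reads this table. We choose $A$ with fixed singular values and Haar-random singular vectors. We want two spectra that such circuits cannot tell apart, one almost uniform and one of small support.

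This is enough to defeat quantum adversaries. The advantage of an adversary in distinguishing $\rho$ from $I/N$ can itself be computed by counting. It is negligible for the almost uniform spectrum, so it must also be negligible for the other one.

The obvious choice, two flat spectra of different ranks, fails because a threshold circuit can compute $\Tr(\rho^2)$. More generally, low moments have to agree. But agreement of moments is not by itself a reduction, and we need one that works against an arbitrary distinguisher.

\paragraph{\emph{One undetectable move.}}
Let $P$ be a polynomial of large degree whose roots are some of the eigenvalues of $\rho$. Subtract a constant from $P$, and suppose that its roots remain real and nonnegative. We show that detecting this change of spectrum is as hard as evaluating formulas.

The two root sets can be realized by one weighted cycle, with and without a sign flip on one edge. Barrington's theorem spreads the sign $(-1)^{f(w)}$ around the cycle so that each edge depends on one bit of $w$. The result is a matrix that is affine in $w$ and whose singular values depend only on $f(w)$. Random rotations erase everything else.

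\paragraph{\emph{Reusing the large eigenvalues.}}
One move barely changes the state, so we chain exponentially many. Before normalization, our spectrum consists of $\ell$ large values $y_i\approx i^2$ and a huge number of tiny values. The tiny values carry almost all of the total weight. For two tiny values $s,s'$, consider
\[
P(y)=(y-s)(y-s')\prod_{i=1}^{\ell}(y-y_i).
\]
Passing to $P(y)-P(0)$ replaces $s,s'$ by $0$ and roughly $s+s'$, which lowers the rank. Each $y_i$ moves by only $O(ss')$. This cost is \emph{quadratic} in the tiny values, whereas their weight is \emph{linear}. The same $\ell$ large values can therefore serve in every merge, until an almost maximally mixed state has become a state of small rank.

A hybrid argument along this chain loses a factor $N$. That would be fatal for a polynomial-time reduction. A threshold circuit absorbs the loss by running $\poly(N)$ trials in parallel.

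\subsection{More on Related Works}

\paragraph{On Quantum Cryptography.}
Quantum cryptography is known to survive $\Ptime=\NP$~\cite{KQST23} and $\Ptime=\mathbf{QCMA}$~\cite{Cak26} relative to classical oracles. Lombardi, Ma and Wright~\cite{LMW24} proved security against one query to an arbitrary oracle. The work closest in aim to ours is that of Mantri~\cite{Man26}, who combines a Haar-random subspace with a recursive counting oracle. His EFI pair is unconditionally secure, against adversaries whose queries are all classical except the last. Kretschmer and Tang~\cite{KT26} showed that certain oracle separations in unitary complexity would imply classical lower bounds, and our converse is in that spirit. Batra~\cite{Bat26} proved that EFI pairs and single-copy pseudorandom states are equivalent. We obtain both directly.

\paragraph{On Learning and Oracle Separations.}
Cojocaru and Lewis~\cite{CoL26} relate average-case hardness of learning mixed states to cryptography. There is an oracle placing $\mathbf{SZK}$ outside $\PP$~\cite{BCHTV17}. However, $\mathbf{SZK}$ lies in the polynomial hierarchy, so unlike $\QSZK$ it collapses whenever $\Ptime=\PP$. The layout of our oracle follows that of Aaronson, Ingram and Kretschmer~\cite{AIK22} for $\Ptime=\NP\neq\BQP=\Ptime^{\#\Ptime}$. They hide answers from $\mathbf{AC}^0$ in Forrelation instances, which threshold circuits can read.

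\paragraph{On Spectrum Estimation.}
The inverse eigenvalue problem for weighted cycles, or periodic Jacobi matrices, is classical~\cite{vM76,Fer80}. These matrices were used for hardness of normalized trace estimation by Ji et al.~\cite{JLSWZ26} and by Zhang and Shao~\cite{ZS26}. Yang~\cite{Yang26} uses a path of moment-matched spectra to prove sketching lower bounds. Randomizing a branching program so that only its output survives goes back to Kilian~\cite{Kil88}, and a finite-field version underlies fine-grained cryptography~\cite{DVV16}. Our contribution is the chain of merges. It turns these ingredients into a change of almost the entire state, with every step tied to a worst-case problem.

\subsection{Future Directions}

\paragraph{Remove the oracle.}
Our hardness results for learning are relativized. The reduction uses rotations of exponential description length, and runs the distinguisher on intermediate spectra. We do not know whether $\Ptime=\PP=\QSZK$ implies $\Ptime=\PSPACE$ in the plain model.

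\paragraph{Learn states with flat spectra.}
Our states have eigenvalues at very different scales. Can efficiently generatable states that are proportional to projectors be learned with a $\CH$ oracle?

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\TD(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Logarithms are binary. Polynomials used as resource bounds have nonnegative integer coefficients. For an infinite set $\cI\subseteq\N$, a function is \emph{negligible on $\cI$} if, for every $c$, it is at most $n^{-c}$ for all large $n\in\cI$.

Oracles are languages. Quantum circuits use the gates $H$, $T$ and CNOT and may query the oracle in superposition. Space bounds include the query tape. We use two results of Watrous~\cite{Wat02,Wat09}, both of which relativize. First, $\QSZK\subseteq\PSPACE$. Second, deciding whether two efficiently generated states have trace distance at least $0.9$ or at most $0.1$ is in $\QSZK$.

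\subsection{Threshold Circuits}
A threshold gate tests an inequality $\sum_i a_iw_i\geq a_0$ with arbitrary real coefficients. The size of a circuit is its number of wires. Restricting to majority gates and negations changes the size polynomially and the depth by a constant factor~\cite{GHR92}. Formulas use negations and AND and OR gates of fan-in two. The classes $\NC$ and $\qTC$ are non-uniform.

\begin{definition}[Hard Set]\label{def:hardset}
An infinite set $\cI\subseteq\N$ is \emph{hard} if, for every constant $c$ and all sufficiently large $n\in\cI$, some formula of depth at most $n/3$ has no threshold circuit of depth $c$ and size $2^{n^c}$.
\end{definition}

\begin{proposition}\label{prop:hardset}
If $\NC\not\subseteq\qTC$, then a hard set exists.
\end{proposition}
\begin{proof}
For each $c$, infinitely many $n$ have such a formula. Otherwise all formulas of depth $O(\log s)$ would have depth-$c$ circuits of size $2^{O(\log s)^c}$. Choose $n_1<n_2<\cdots$ so that $n_c$ works for $c$. Then $n_c$ also works for all smaller constants, so $\{n_1,n_2,\ldots\}$ is hard.
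\end{proof}
By the \emph{almost-everywhere form} of the assumption we mean that $\N$ itself is hard.

\subsection{Quantum Cryptographic Primitives}
Two families of states are \emph{indistinguishable on $\cI$} if every QPT algorithm with polynomial-size quantum advice distinguishes them with advantage negligible on $\cI$. The advice may depend on the oracle.

\begin{definition}[EFI Pairs~\cite{BCQ23}]
An \emph{EFI pair secure on $\cI$} consists of QPT-generatable states $\xi_{n,0},\xi_{n,1}$ that are indistinguishable on $\cI$, although $1-\TD(\xi_{n,0},\xi_{n,1})$ is negligible.
\end{definition}

\begin{definition}[Single-Copy Pseudorandom States~\cite{MY22}]
A \emph{single-copy pseudorandom state generator (1PRS) secure on $\cI$} is a QPT algorithm that maps a key $k$ of fewer than $m(n)$ bits to an $m(n)$-qubit pure state $\ket{\phi_k}$, such that $\E_k\proj{\phi_k}$ for uniform $k$ and the maximally mixed state are indistinguishable on $\cI$.
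\end{definition}

\section{Model of Quantum State Learning}

Let $\cC$ be a QPT algorithm that maps $1^n$ and $x\in\cX_n=\bit^{\poly(n)}$ to a possibly mixed state $\psi_x$. The learner knows $\cC$. We follow the model of \cite{HH24}, letting the learner depend on the accuracy parameters.

\begin{definition}[Proper Learning]\label{def:proper}
A procedure \emph{$(\epsilon,\delta)$-learns} $\cC$ if there is a polynomial $t$ with the following property. For all large $n$ and all $x\in\cX_n$, on input $\psi_x^{\otimes t(n)}$ it returns $y\in\cX_n$ with $\TD(\psi_x,\psi_y)\leq1/\epsilon(n)$, except with probability $1/\delta(n)$. We call $\cC$ \emph{properly learnable} if, for all polynomials $\epsilon$ and $\delta$, some QPT algorithm $(\epsilon,\delta)$-learns it.
\end{definition}

\begin{definition}[Average-Case Hardness of Improper Learning]\label{def:improper}
We call $\cC$ \emph{improperly hard on average on $\cI$} if the following holds. For every polynomial $t$, every QPT algorithm $\cA$ with polynomial-size classical advice, and every assignment of states $\sigma_{n,h}$ to strings $h$, the quantity
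\[
1-\E\left[\TD(\psi_x,\sigma_{n,h})\;:\;x\leftarrow\cX_n,\ h\leftarrow\cA(1^n,\psi_x^{\otimes t(n)})\right]
\]
is negligible on $\cI$.
\end{definition}

\begin{remark}
The states $\sigma_{n,h}$ need not be efficiently generatable, so Definition~\ref{def:improper} covers every classical representation of hypotheses. In particular, such a $\cC$ is not properly learnable.
\end{remark}

\section{Hardness of Mixed State Learning with Counting Oracle}\label{sec:oracle}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\cI$ be a hard set, $B$ a language, and $m(n)\geq20n$ a polynomial. There is a language $\cO$ with $B\in\Ptime^{\cO}$ relative to which the following hold.
\begin{enumerate}
\item $\Ptime=\PP=\CH$.
\item $\QSZK=\PSPACE\not\subseteq\Ptime/\poly$.
\item There are an EFI pair and a 1PRS, both secure on $\cI$. The 1PRS maps $16n$ bits to $m(n)$ qubits.
\item Some QPT algorithm $\cC$ is improperly hard on average on $\cI$.
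\item There is a QPT algorithm $\cC'$ such that every language in $\PSPACE$ can be decided in quantum polynomial time with black-box access to any procedure that $(2,10)$-learns $\cC'$.
\end{enumerate}
\end{theorem}

The oracle stores random tables of the following kind. For a probability vector $\lambda\in\R^N$, let
\[
A=U\diag\big(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_N}\big)V,
\]
where $U,V$ are independent Haar-random orthogonal matrices. The \emph{table} $\tau(A)$ is the integer matrix with entries $\lfloor N^2A_{ij}\rfloor$, written in binary. Let $\mu(\lambda)$ be its distribution. Note that
\begin{equation}\label{eq:round}
\|A\|_F=1\qquad\text{and}\qquad\|\tau(A)/N^2-A\|_F\leq1/N.
\end{equation}
The proof of Theorem~\ref{thm:main} rests on the next theorem, which we prove in Section~\ref{sec:spectra}, and on Lemma~\ref{lem:hybrid} below.

\begin{theorem}[Hardness of Distinguishing Spectra]\label{thm:spectra}
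Let $n\geq10$, $m\geq20n$ and $N=2^m$. There are probability vectors $\lambda^0,\lambda^1\in\R^N$ with the following properties.
\begin{enumerate}
\item Every entry of $\lambda^0$ is at least $(1-2^{-n})/N$.
\item The vector $\lambda^1$ has at most $2^{12n}$ nonzero entries, each at most $2^{-2n}$.
\item Let $D$ be any Boolean function that distinguishes $\mu(\lambda^0)$ from $\mu(\lambda^1)$ with advantage $\eta>0$. Then every formula of depth at most $n/3$ is computed by a circuit of size $\poly(N/\eta)$ that has two layers of threshold gates, then one layer of $D$-gates, and then one output threshold gate.
\end{enumerate}
\end{theorem}

We write $\mu_{n,b}$ for $\mu(\lambda^b)$ with parameters $n$ and $m=m(n)$.

\paragraph{The description of $\cO$.}
Fix an efficient encoding of pairs $(M,z)$, where $M$ is an oracle machine and $z$ is an input, that allows padding to any larger length. Given a table $T_x$ for each string $x$ with $|x|\geq10$, the oracle has three parts.
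\begin{description}
\item[Base part:] $00z\in\cO$ if and only if $z\in B$.
\item[Counting part:] $01u\in\cO$ if and only if $u$ encodes a probabilistic machine $M$ and an input $z$ such that $M^{\cO}(z)$ accepts within $\lfloor\sqrt{|u|}\rfloor$ steps with probability greater than $1/2$.
\item[Table part:] $10\langle x,j\rangle\in\cO$ if and only if the $j$-th bit of $T_x$ is $1$. Here $j$ is written in binary and $|\langle x,j\rangle|\geq|x|$.
\end{description}
Each counting bit depends only on shorter strings. Thus $\cO$ is determined by $B$ and the tables, and its bits of length at most $n$ depend only on tables $T_x$ with $|x|<n$.

We sample the tables in length-lexicographic order of $x$. Let $r=(r_x)_x$ be independent uniform bits. We draw $T_x\leftarrow\mu_{|x|,b_x}$ with fresh randomness, where the label $b_x$ is defined as follows.
\begin{itemize}
\item If $x$ starts with $00$, then $b_x=1$.
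\item If $x$ starts with $01$, then $b_x=r_x$.
\item If $x=1u$, then $b_x=1$ if and only if $u$ encodes a deterministic machine $M$ and an input $z$ such that $M^{\cO}(z)$ accepts in space $|u|$.
\end{itemize}
The label $b_x$ depends only on $r_x$ and on earlier tables, so the process is well defined. Let $\cO_n$ be the oracle obtained in the same way, except that every $T_x$ with $|x|\geq n$ is drawn from $\mu_{|x|,0}$ regardless of its label.

\begin{lemma}[Labels Are Hidden]\label{lem:hybrid}
For every constant $c$ and all sufficiently large $n\in\cI$, the following holds. For every value of $r$, and every threshold circuit $E$ of depth $c$ and size $2^{n^c}$ that reads oracle bits of length at most $n^c$,
\[
\big|\Pr[E(\cO)=1\mid r]-\Pr[E(\cO_n)=1\mid r]\big|\leq2^{-n}.
\]
\end{lemma}
We prove Lemma~\ref{lem:hybrid} in Section~\ref{sec:hybrid}. It applies in particular to deterministic polynomial-time oracle algorithms, since a decision tree of depth $\poly(n)$ is a DNF of size $2^{\poly(n)}$.

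\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each item holds with probability one.

\paragraph{Item 1 and the generators.}
By padding, the counting part decides every language in $\PP^{\cO}$. Hence $\Ptime^{\cO}=\PP^{\cO}$, and $\CH^{\cO}=\Ptime^{\cO}$ by induction. The following two standard procedures are therefore available. They are correct for every choice of tables, and so they also work relative to $\cO_n$.

First, a sum of exponentially many efficiently approximable numbers can be approximated to within $2^{-\poly(n)}$ in deterministic polynomial time. Summing over computation paths, this applies to matrix entries and output probabilities of quantum oracle circuits~\cite{FR99}.

Second, for a nonzero integer vector $v$ stored in a table, a QPT algorithm can prepare a pure state within $2^{-n}$ of $v/\|v\|$~\cite{GR02}. It computes partial sums of the $v_i^2$ by counting, rotates one qubit at a time, uncomputes the sums, and finally applies the signs.

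For $|x|=n$ and $N=2^{m(n)}$, let $\rho_x$ be the first $m(n)$ qubits of the state prepared in this way from $T_x=\tau(A)$. By \eqref{eq:round},
\begin{equation}\label{eq:gen}
\TD(\rho_x,AA^\top)\leq2/N+2^{-n}.
\end{equation}
The first two items of Theorem~\ref{thm:spectra} then give, with certainty,
\begin{equation}\label{eq:gap}
\TD(\rho_x,I/N)\ \begin{cases}\leq2^{2-n}&\text{if }T_x\leftarrow\mu_{n,0},\\ \geq1-2^{2-n}&\text{if }T_x\leftarrow\mu_{n,1}.\end{cases}
\end{equation}

\paragraph{Item 2.}
Let $Y=\{x:|x|\geq10,\ b_x=1\}$. By \eqref{eq:gap}, $Y\in\QSZK^{\cO}\subseteq\PSPACE^{\cO}$. The labels of the strings $1u$ make $Y$ hard for $\PSPACE^{\cO}$ under many-one reductions. Hence the two classes are equal.

Fix a deterministic oracle machine $M$ whose running time and advice length are $n^a$. Let $E$ accept if some advice string makes $M$ output $r_x$ on all $2^{n-2}$ strings $x\in\bit^n$ that start with $01$. For fixed $r$, this is a constant-depth circuit of size $2^{\poly(n)}$. The oracle $\cO_n$ is independent of these bits $r_x$, so $\Pr[E(\cO_n)=1]\leq2^{n^a-2^{n-2}}$. By Lemma~\ref{lem:hybrid}, $\Pr[E(\cO)=1]$ tends to zero along $\cI$. There are countably many machines, so $Y\notin\Ptime^{\cO}/\poly$ with probability one.

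\paragraph{Item 3: the EFI pair.}
Let $\xi_{n,0}=I/N$ and $\xi_{n,1}=\rho_{0^n}$. These states are far apart by \eqref{eq:gap}.

Fix a QPT oracle algorithm with $q=q(n)\geq1$ advice qubits, and a constant $a$. Let $\Delta$ be the Hermitian operator on the advice register such that $\Tr(\Delta\sigma)$ is the signed advantage with advice $\sigma$. The best advantage is $\|\Delta\|$, and
\[
\|\Delta\|^{2q}\leq\Tr(\Delta^{2q})\leq2^q\|\Delta\|^{2q}.
\]
This trace is at least $n^{-2aq}$ if $\|\Delta\|\geq n^{-a}$, and at most $n^{-2aq}/2$ if $\|\Delta\|\leq n^{-a}/2$. It is an exponential sum of products of $2q$ entries of $\Delta$, so it can be approximated by counting. Hence a deterministic polynomial-time oracle algorithm $E$ accepts in the first case and rejects in the second.

Relative to $\cO_n$, \eqref{eq:gap} gives $\|\Delta\|\leq2^{2-n}$, so $E$ always rejects for large $n$. By Lemma~\ref{lem:hybrid}, relative to $\cO$ we have
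\[
\Pr\big[\|\Delta\|\geq n^{-a}\big]\leq2^{-n}
\]
for all large $n\in\cI$. The Borel--Cantelli lemma, with a countable union over algorithms and constants $a$, proves security on $\cI$.

\paragraph{Item 3: the 1PRS.}
Let $K=2^{16n}$ and $T_{0^n}=\tau(A)$. On key $k\in\{1,\ldots,K\}$, the generator prepares the normalized $k$-th column $\phi_k$ of $T_{0^n}$, or $\ket{0}$ if that column is zero. We show that the average of these states is close to $\xi_{n,1}$.

Put $\rho=AA^\top$ and $a_k=\sqrt N Ae_k$, and condition on $U$, which fixes $\rho$. The columns $a_k$ are exchangeable, and $\E[a_ka_k^\top]=\rho$. A uniform unit vector $v\in\R^N$ has $\E[v_i^2v_j^2]=(1+2\delta_{ij})/(N(N+2))$. Therefore
\begin{equation}\label{eq:fourth}
\E\|a_k\|^2=1,\qquad1\leq\E\|a_k\|^4\leq1+2\Tr(\rho^2)\leq1+2^{1-2n}.
\end{equation}
Since $\rho=\frac1N\sum_{k\leq N}a_ka_k^\top$, we have $\Tr(\rho^2)=\frac1N\E\|a_1\|^4+(1-\frac1N)\E\langle a_1,a_2\rangle^2$. As $\E\|a_1\|^4\geq\Tr(\rho^2)$, this gives $\E\langle a_1,a_2\rangle^2\leq\Tr(\rho^2)$. Thus $R=\frac1K\sum_{k\leq K}a_ka_k^\top$ satisfies
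\[
\E\|R-\rho\|_F^2=\tfrac1K\E\|a_1\|^4+\left(1-\tfrac1K\right)\E\langle a_1,a_2\rangle^2-\Tr(\rho^2)\leq2/K.
\]
Both $R$ and $\rho$ are supported on the column space of $A$, which has dimension at most $2^{12n}$. Hence $\E\|R-\rho\|_1\leq2^{1-2n}$.

Let $\tilde a_k=N^{-3/2}\tau(A)e_k$. Then $\|\tilde a_k-a_k\|\leq1/N$ and $\|a_k\|\leq\sqrt N$, so $\|\tilde a_k\tilde a_k^\top-a_ka_k^\top\|_1\leq3/\sqrt N$. Also $\|\phi_k\phi_k^\top-\tilde a_k\tilde a_k^\top\|_1=|\|\tilde a_k\|^2-1|$. It follows that
\[
\|\phi_k\phi_k^\top-a_ka_k^\top\|_1\leq\big|\|a_k\|^2-1\big|+6/\sqrt N,
\]
which has expectation $O(2^{-n})$ by \eqref{eq:fourth}. Adding \eqref{eq:gen} and the preparation error, the expected trace distance between the average output and $\xi_{n,1}$ is $O(2^{-n})$. By Markov's inequality and Borel--Cantelli, with probability one this distance is at most $2^{-n/2}$ for all large $n$. Security now follows from that of the EFI pair.

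\paragraph{Item 4.}
On input $x\in\bit^n$, let $\cC$ output $\psi_x=\xi_{n,x_1}\otimes\cdots\otimes\xi_{n,x_n}$. Fix a learner with classical advice, and let $Q_x$ be the distribution of its output on $\psi_x^{\otimes t}$.

Given $x$ and the advice, we can approximate $Q_x(h)$ and $Q_{0^n}(h)$ to any inverse-exponential precision by counting. Comparing the two values distinguishes $Q_x$ from $Q_{0^n}$ with advantage at least $\TD(Q_x,Q_{0^n})-2^{-n}$. Running the learner and then this test distinguishes $\psi_x^{\otimes t}$ from $\psi_{0^n}^{\otimes t}$ with the same advantage. Take the best $x$ as further advice and apply a hybrid argument to the $nt$ registers. By Item 3, $\max_x\TD(Q_x,Q_{0^n})$ is negligible on $\cI$. We may therefore treat $h$ as independent of $x$.

Let $\{\Pi_x\}_x$ be the product of $n$ Helstrom measurements for the EFI pair. By \eqref{eq:gap}, $\Tr(\Pi_x\psi_x)\geq1-n2^{2-n}$. Since $\sum_x\Pi_x=I$, every fixed state $\sigma$ satisfies
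\[
\E_x\TD(\psi_x,\sigma)\geq\E_x\big[\Tr(\Pi_x\psi_x)-\Tr(\Pi_x\sigma)\big]\geq1-n2^{2-n}-2^{-n}.
\]
This proves Item 4.

\paragraph{Item 5.}
On input $(x,a)\in\bit^n\times\bit$, let $\cC'$ output $\proj{x}\otimes I/N$ if $a=0$, and $\proj{x}\otimes\rho_x$ if $a=1$. To decide whether $x\in Y$, choose $a$ uniformly, give the learner $t$ copies of the state for $(x,a)$, and check whether it returns $(x,a)$.

If $x\in Y$, no other state of the family is within distance $1/2$, so the check passes with probability at least $0.9$. If $x\notin Y$, it passes with probability at most $1/2+t2^{2-n}$ by \eqref{eq:gap}. Repeating a constant number of times decides the $\PSPACE^{\cO}$-hard language $Y$.
\end{proof}

\subsection{Hiding the Labels from the Counting Part}\label{sec:hybrid}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
We may assume that $c$ is a positive integer. Suppose that the inequality fails for $n$, $r$ and $E$. For a string $x$, consider the hybrid in which tables before $T_x$ follow their labels, while $T_x$ and all later tables are drawn with label $0$. The hybrid for $x=0^n$ is $\cO_n$. The hybrid for $x=0^{n^c+1}$ has the same distribution as $\cO$ on all bits read by $E$.

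There are at most $2^{n^c+1}$ steps between them. Hence $E$ has advantage at least $\eta=2^{-n-n^c-1}$ between the hybrids for some $x$ and its successor, where $n\leq|x|\leq n^c$. In these two hybrids the earlier tables have the same distribution and determine $b_x$. The later tables have the same distribution and are independent of everything else. By averaging, we can fix all tables except $T_x$ and keep advantage $\eta$. Necessarily $b_x=1$. The output of $E$ is now a function $D$ of $T_x$ that distinguishes $\mu_{|x|,0}$ from $\mu_{|x|,1}$.

We bound the complexity of $D$. Every base or table bit is a constant or a bit of $T_x$. A counting bit of length $q$ is a majority of at most $2^{\sqrt q}$ decision trees of depth at most $\sqrt q$, which read bits of length at most $\sqrt q$. This is a threshold circuit of depth three and size $2^{O(q)}$. Starting from $q\leq n^c$, after $\lceil\log c\rceil+1$ such expansions all remaining counting bits have length less than $n$. These do not depend on $T_x$. Thus $D$ has depth $O(c)$ and size $2^{O(n^c)}$.

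Apply Theorem~\ref{thm:spectra} with parameters $|x|$ and $m(|x|)$. Every formula of depth at most $n/3$ then has a threshold circuit of depth $c'$ and size $2^{n^{c'}}$, where $c'$ depends only on $c$ and the polynomial $m$. Since $\cI$ is hard, this happens for only finitely many $n\in\cI$.
\end{proof}

\section{Hardness of Distinguishing Spectra}\label{sec:spectra}

We now prove Theorem~\ref{thm:spectra}. Nothing in this section uses an oracle or an unproven assumption. We need the following two lemmas, whose proofs are in Sections~\ref{sec:merge} and~\ref{sec:move}.

\begin{lemma}[Merging Two Eigenvalues]\label{lem:merge}
Let $|y_i-i^2|\leq1/4$ for $i=1,\ldots,\ell$, let $0<s,s'\leq2^{-10}$, and let $P(y)=(y-s)(y-s')\prod_i(y-y_i)$. Then
\[
P(y)-P(0)=y(y-u)\prod_{i=1}^{\ell}(y-y_i')
\]
for real numbers satisfying $|y_i'-y_i|\leq300ss'/i^2$ and $0<u\leq s+s'+500ss'$.
\end{lemma}

\begin{lemma}[Encoding a Formula in a Spectrum]\label{lem:move}
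Let $P_0,P_1$ be monic polynomials of degree $k$ that differ by a nonzero constant and have only nonnegative real roots. Let $f$ be a formula of depth $d$, where $4^{d+1}+1\leq k$. There is an affine map $w\mapsto X(w)$ into real symmetric $16k\times16k$ matrices such that, for every Boolean input $w$, the characteristic polynomial of $X(w)^2$ is $P_{f(w)}^{16}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spectra}]
Set
\[
\ell=2^n,\qquad\theta=2^{5n}/N,\qquad H=m-11n,
\]
so that $N\theta=2^{5n}$ and $2^H\theta=2^{-6n}$.

\paragraph{The chain of spectra.}
We maintain a list of $N/16$ numbers. Initially it has $\ell$ \emph{large} values $y_i=i^2$ and $N/16-\ell$ \emph{small} values equal to $\theta$. A \emph{merge} applies Lemma~\ref{lem:merge} to two nonzero small values $s,s'$. It replaces them by $0,u$ and replaces each $y_i$ by $y_i'$. The sum $S$ of the list does not change, because the two polynomials have the same sum of roots.

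We run rounds $h=0,\ldots,H-1$. In each round we pair up the nonzero small values, leaving one out if necessary, and merge the pairs one after another. Let us check by induction that the hypotheses of Lemma~\ref{lem:merge} hold at every merge.

At the start of round $h$ there are at most $N/2^{h+4}$ nonzero small values. Each is at most $s_h$, where $s_0=\theta$ and $s_{h+1}=2s_h(1+250s_h)$. We have $s_h\leq2^{h+1}\theta$ for all $h\leq H$. Indeed, if this holds below $h$, then $\sum_{g<h}s_g\leq2^{1-6n}$, and so
\[
s_h\leq2^h\theta\exp(250\cdot2^{1-6n})\leq2^{h+1}\theta.
\]
In particular, every small value is at most $2^{1-6n}\leq2^{-10}$. The sum of $ss'$ over the merges made so far is at most
\[
\sum_{h<H}\frac{N}{2^{h+5}}\big(2^{h+1}\theta\big)^2\leq\frac{(N\theta)(2^H\theta)}{8}=2^{-n-3}.
\]
Hence each large value has moved by at most $300\cdot2^{-n-3}<1/4$ in total, and the next merge is permitted.

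To each list we associate a probability vector in $\R^N$, by repeating every entry $16$ times and dividing by $16S$. Let $\lambda^0$ and $\lambda^1$ be the first and last of these vectors. There are fewer than $N$ merges, since each creates a zero.

\paragraph{The first two properties.}
Every initial value is at least $\theta$, and $2^{5n}\leq16S\leq2^{5n}+16\ell^3$. Thus every entry of $\lambda^0$ is at least $(1-2^{4-2n})/N\geq(1-2^{-n})/N$. The vector $\lambda^1$ has at most $16(N/2^{H+4}+\ell)=2^{11n}+2^{n+4}\leq2^{12n}$ nonzero entries. Each is at most $(\ell^2+1/4)/2^{5n}\leq2^{-2n}$.

\paragraph{The reduction.}
Suppose that $D$ has advantage $\eta$. Then there are consecutive vectors $\nu^0,\nu^1$ in the chain such that the acceptance probabilities $q_b$ of $D$ on $\mu(\nu^b)$ satisfy $|q_0-q_1|\geq\eta/N$. Let $P_0=P$ and $P_1=P-P(0)$ be the polynomials of this merge. They have degree $\ell+2$ and nonnegative roots, and $P(0)\neq0$.

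Let $f$ have depth $d\leq n/3$, so that $4^{d+1}+1\leq\ell+2$. Take $X(w)$ from Lemma~\ref{lem:move}. Append a diagonal block containing $16$ copies of the square root of each value not involved in the merge, and divide the whole matrix by $\sqrt{16S}$. The result $\bar X(w)\in\R^{N\times N}$ is affine in $w$, and its squared singular values are the entries of $\nu^{f(w)}$. By invariance of Haar measure, for every $w$,
\[
\tau\big(U\bar X(w)V\big)\quad\text{has distribution}\quad\mu\big(\nu^{f(w)}\big).
\]

The formula has $v\leq2^{n/3}$ variables. Sample $L=\lceil2(v+2)N^2/\eta^2\rceil$ independent pairs $(U_j,V_j)$. By Hoeffding's inequality, the average of the bits $D(\tau(U_j\bar X(w)V_j))$ differs from $q_{f(w)}$ by less than $\eta/(2N)$, except with probability $2e^{-(v+2)}<2^{-v}$. By a union bound, one choice of the pairs works for all $w$. Fix this choice. Comparing the average with $(q_0+q_1)/2$ computes $f(w)$ with a single threshold gate.

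It remains to compute the tables. Each entry of $U_j\bar X(w)V_j$ is a fixed affine function $a(w)$ with values in $[-1,1]$. The first layer computes the indicators of $N^2a(w)\geq z$ for all integers $|z|\leq N^2$. By telescoping, every bit of $\lfloor N^2a(w)\rfloor$ is an affine function of these indicators, so a second layer computes it. The total size is $\poly(N/\eta)$.
\end{proof}

\begin{corollary}\label{cor:norm}
Fix $0<\epsilon<1/2$. For nonzero $N\times N$ matrices $T$ with $O(\log N)$-bit integer entries, each of the following tasks is $\NC$-hard under non-uniform threshold-circuit Turing reductions of constant depth and polynomial size.
\begin{enumerate}
\item Output a number between $\|T\|_1$ and $N^{1/2-\epsilon}\|T\|_1$.
\item Estimate the von Neumann entropy of $TT^\top/\|T\|_F^2$ to within $(1/2-\epsilon)\log N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $m=Cn$ for an integer $C\geq\max\{20,7/\epsilon\}$. By \eqref{eq:round}, the trace norm of $T/N^2$ is at least $\sqrt N/2$ under $\mu(\lambda^0)$ and at most $2^{6n}+1$ under $\mu(\lambda^1)$. By concavity and Fannes' inequality, the entropies are at least $m-o(1)$ and at most $12n+o(1)$, respectively. For large $n$, either approximation gives a distinguisher with $\eta=1$. Apply Theorem~\ref{thm:spectra} with $n$ logarithmic in the input length of the formula.
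\end{proof}
At $\epsilon=0$, the answers $\sqrt N\|T\|_F$ and $\frac12\log N$ are always valid.

\subsection{Merging Two Eigenvalues}\label{sec:merge}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Fix $i$, and let $z$ be either of the points $y_i\pm300ss'/i^2$. Then $|z-i^2|\leq1/2$. We show that $|P(z)|>|P(0)|$.

For $j\neq i$, put $d_j=|i^2-j^2|$. If $|i-j|=k$, then $d_j\geq k(k+2)\geq3$. Hence
\[
\sum_{j\neq i}\frac1{d_j}\leq2\sum_{k\geq1}\frac1{k(k+2)}=\frac32.
\]
Since $1-x\geq e^{-4x/3}$ on $[0,1/4]$, we have $|z-y_j|\geq d_j-3/4\geq d_je^{-1/d_j}$. We also have $y_j\leq j^2e^{1/(4j^2)}$ and
\[
\prod_{j\neq i}\frac{j^2}{d_j}=\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\leq2.
\]
Together these give
\[
\prod_{j\neq i}\frac{y_j}{|z-y_j|}\leq2e^{\pi^2/24+3/2}<14.
\]
Both $z-s$ and $z-s'$ are at least $i^2/4$, and $y_i\leq5i^2/4$. Therefore
\[
\frac{|P(z)|}{|P(0)|}=\frac{(z-s)(z-s')\,|z-y_i|}{ss'\,y_i}\prod_{j\neq i}\frac{|z-y_j|}{y_j}\geq\frac{(i^4/16)(300/i^2)}{(5i^2/4)\cdot14}>1.
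\]

The only root of $P$ between the two choices of $z$ is the simple root $y_i$. So $P$ has opposite signs at these points, and so does $P-P(0)$. This yields a root $y_i'$ of $P-P(0)$ with $|y_i'-y_i|\leq300ss'/i^2$.

We have found $\ell+1$ distinct real roots $0,y_1',\ldots,y_\ell'$, so the last root $u$ is real. Comparing sums of roots,
\[
|u-s-s'|\leq\sum_i300ss'/i^2\leq500ss'<s.
\]
In particular $u>0$.
\end{proof}

\subsection{Encoding a Formula in a Spectrum}\label{sec:move}

We first recall a form of the inverse theorem for periodic Jacobi matrices~\cite{vM76,Fer80}. We include a proof that allows repeated roots.

\begin{lemma}\label{lem:jacobi}
Let $p_0,p_1$ be monic real-rooted polynomials of degree $g\geq3$ with $p_1-p_0=c$ for a constant $c\neq0$. There are real numbers $\alpha_1,\ldots,\alpha_g,\beta_1,\ldots,\beta_g$ such that, for each $b\in\bit$, $p_b$ is the characteristic polynomial of
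\[
J_b=\sum_{j=1}^g\alpha_je_je_j^\top+\sum_{j=1}^{g-1}\beta_j(e_je_{j+1}^\top+e_{j+1}e_j^\top)+(-1)^b\beta_g(e_ge_1^\top+e_1e_g^\top).
\]
\end{lemma}
\begin{proof}
Let $r=p_0'/g=p_1'/g$. Its roots $\zeta_1,\ldots,\zeta_{g-1}$ are real by Rolle's theorem. Since $p_b$ is real-rooted, $(p_b'/p_b)'<0$ away from its roots. Hence $p_b(\zeta_j)r'(\zeta_j)<0$ whenever $p_b(\zeta_j)\neq0$. For each $j$ this applies to at least one $b$, so the $\zeta_j$ are simple roots of $r$. We may thus define real vectors $z_0,z_1\in\R^{g-1}$ by
\[
z_{b,j}=\sqrt{-p_b(\zeta_j)/r'(\zeta_j)}.
\]
Partial fractions give
\[
\frac{p_b(x)}{r(x)}=x-\alpha-\sum_j\frac{z_{b,j}^2}{x-\zeta_j},
\]
with the same $\alpha$ for both values of $b$. Put $\Lambda=\diag(\zeta_1,\ldots,\zeta_{g-1})$, $u=(z_0+z_1)/2$ and $v=(z_0-z_1)/2$. By the Schur complement formula, $p_b$ is the characteristic polynomial of
\begin{equation}\label{eq:arrow}
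\begin{pmatrix}\Lambda&u+(-1)^bv\\ u^\top+(-1)^bv^\top&\alpha\end{pmatrix}.
\end{equation}

We have $u_jv_j=c/(4r'(\zeta_j))\neq0$. As the $\zeta_j$ are distinct, the vectors $u,\Lambda u,\ldots,\Lambda^{g-2}u$ form a basis. Let $f_1,\ldots,f_{g-1}$ be its Gram--Schmidt orthonormalization. In this basis $\Lambda$ is tridiagonal, and $u$ is a multiple of $f_1$. For $0\leq i\leq g-3$,
\[
\langle v,\Lambda^iu\rangle=\frac c4\sum_j\frac{\zeta_j^i}{r'(\zeta_j)}=0,
\]
because the sum is the coefficient of $x^{g-2}$ in the Lagrange interpolant of $x^i$. Thus $v$ is a multiple of $f_{g-1}$. In the basis $f_{g-1},\ldots,f_1$ followed by the last coordinate, the matrix \eqref{eq:arrow} has the required form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Barrington's theorem~\cite{Bar89} states the following. For every $5$-cycle $\sigma$, there is a sequence of at most $4^d$ permutations of the same five points, each depending on at most one bit of $w$, whose product is $\sigma^{f(w)}$.

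Composing from right to left, $(1\,2)(3\,4)=(1\,4\,5\,2\,3)(1\,3\,2\,4\,5)^{-1}$. So $(1\,2)(3\,4)(5\,6)(7\,8)$ is a product of four $5$-cycles. Let $\Pi$ be its permutation matrix, and let $Z=\diag(1,-1,\ldots,1,-1)$. Since $\Pi Z\Pi=-Z$,
\[
\Pi^{f(w)}Z\,\Pi^{f(w)}Z=(-1)^{f(w)}I_8.
\]
Expand each $\Pi^{f(w)}$ by four applications of Barrington's theorem. This uses at most $8\cdot4^d+2\leq2k$ factors in total. Padding with identities, we obtain orthogonal $8\times8$ matrices $G_1(w),\ldots,G_{2k}(w)$ whose product is $(-1)^{f(w)}I_8$. Each depends on at most one bit, and is therefore affine in $w$.

The polynomials $p_b(x)=P_b(x^2)$ satisfy the hypotheses of Lemma~\ref{lem:jacobi} with $g=2k$. Take $\alpha_j,\beta_j$ and $J_b$ from that lemma. Define $X(w)$ by its $8\times8$ blocks, with indices modulo $2k$:
\[
X_{j,j}=\alpha_jI_8,\qquad X_{j,j+1}=\beta_jG_j(w),\qquad X_{j+1,j}=\beta_jG_j(w)^\top.
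\]
All other blocks are zero. Let $R$ be block diagonal with blocks $R_j=G_1\cdots G_{j-1}$, where $R_1=I_8$. Then $R_jG_jR_{j+1}^\top=I_8$ for $j<2k$, and $R_{2k}G_{2k}R_1^\top=(-1)^{f(w)}I_8$. Consequently,
\[
RX(w)R^\top=J_{f(w)}\otimes I_8.
\]
Each root $y$ of $P_{f(w)}$ contributes the eigenvalues $\pm\sqrt y$ to $J_{f(w)}$, and hence $16$ copies of $y$ to $X(w)^2$.
\end{proof}

\section{Learning with PSPACE Oracle and Necessity of the Assumption}\label{sec:converse}

\subsection{Learning Algorithm for Mixed States}

\begin{theorem}\label{thm:upper}
For every language $\cO$ and every QPT algorithm $\cC^{\cO}$, the family $\cC^{\cO}$ is properly learnable with an oracle in $\PSPACE^{\cO}$.
\end{theorem}

This is a short consequence of the following result of He, Ou and Zhao, which builds on \cite{Ope26}. We combine it with a binary search in the style of \cite{Aar18,CL21}.

\begin{lemma}[{\cite[Lemma 4.7]{HOZ26}, relativized}]\label{lem:synthesis}
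Let $W_n$ be unitaries on $\poly(n)$ qubits whose entries can be approximated to within $2^{-\beta}$ in space $\poly(n,\beta)$ with oracle $\cO$. Then a QPT algorithm with an oracle in $\PSPACE^{\cO}$ implements $W_n$ to any prescribed inverse-polynomial error in diamond norm.
\end{lemma}

\begin{remark}
The lemma is stated in \cite{HOZ26} without $\cO$. Their polynomial-space procedure uses the target only by requesting approximations to its entries, so it applies with $\cO$ as well. Sections~\ref{sec:oracle} and~\ref{sec:spectra} do not depend on this lemma.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cX_n=\bit^k$ and $\gamma=1/(5k\epsilon(n))$. For a prefix $p$, let $d(x,p)$ be the minimum of $\TD(\psi_x,\psi_y)$ over all $y$ extending $p$. Let $\tilde d(x,p)$ be an approximation within $\gamma$, computed in polynomial space with $\cO$. For $|p|=j<k$, define
\[
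\mathsf{Near}_p=\{x:\tilde d(x,p0)\leq(5j+1)\gamma\},\qquad\mathsf{Far}_p=\{x:\tilde d(x,p0)\geq(5j+4)\gamma\}.
\]
States from these two sets are at distance at least $\gamma$ from each other. Let $R_0$ and $R_1$ be the sums of $\psi_x^{\otimes t}$ over $\mathsf{Near}_p$ and over $\mathsf{Far}_p$, respectively.

The root fidelity $F(R_0,R_1)=\|\sqrt{R_0}\sqrt{R_1}\|_1$ is subadditive in each argument and multiplicative under tensor products. By the Powers--St{\o}rmer and Fuchs--van de Graaf inequalities,
\[
\tfrac12\big(\Tr R_0+\Tr R_1-\|R_0-R_1\|_1\big)\leq F(R_0,R_1)\leq4^k(1-\gamma^2)^{t/2}\leq2^{-n}
\]
for a suitable $t=O((k+n)/\gamma^2)$. Put $H=R_0-R_1$, let $\kappa$ be $2^{-n}$ divided by the dimension of $H$, and set $G=(H^2+\kappa^2I)^{-1/2}$. The matrix
\[
W_p=\begin{pmatrix}HG&\kappa G\\ \kappa G&-HG\end{pmatrix}
\]
is unitary. A Hadamard test on it, with the extra qubit in $\ket{0}$, has accepting operator $\Pi=(I+HG)/2$. Since $z^2/\sqrt{z^2+\kappa^2}\geq|z|-\kappa$, we get $\Tr(R_0(I-\Pi))+\Tr(R_1\Pi)\leq2^{1-n}$. So the test accepts each state from $\mathsf{Near}_p$ and rejects each state from $\mathsf{Far}_p$, except with probability $2^{1-n}$.

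The entries of $G$ can be approximated in polynomial space, by truncating the binomial series after exponentially many terms and using repeated squaring. Lemma~\ref{lem:synthesis} therefore implements $W_p$, controlled on $p$ and on the test qubit, with error at most $1/(2k\delta(n))$.

The learner starts with the empty prefix and runs the test on $t$ fresh copies at each step. It appends $0$ if the test accepts, and $1$ otherwise. Suppose that $d(x,p)\leq5j\gamma$ and that the test does not err. If it accepts, then $x\notin\mathsf{Far}_p$, so $d(x,p0)\leq5(j+1)\gamma$. If it rejects, then $x\notin\mathsf{Near}_p$, so $d(x,p0)>5j\gamma$ and hence $d(x,p1)\leq5j\gamma$. After $k$ steps the output is within distance $5k\gamma=1/\epsilon(n)$. The failure probability is at most $1/\delta(n)$ for large $n$.
\end{proof}

\subsection{Equivalence with Circuit Lower Bounds}

\begin{theorem}\label{thm:equiv}
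Let $\Phi$ be any one of the following statements.
\begin{enumerate}
\item[(a)] $\Ptime\neq\PSPACE$.
\item[(b)] $\Ptime\neq\QSZK$.
\item[(c)] Some QPT algorithm with mixed outputs is not properly learnable.
\item[(d)] There is an EFI pair secure on some infinite set.
\end{enumerate}
Then $\NC\not\subseteq\qTC$ if and only if, for every language $B$, there is a language $\cO$ such that $B\in\Ptime^{\cO}=\PP^{\cO}$ and $\Phi$ holds relative to $\cO$.
\end{theorem}

\begin{proof}
The forward direction follows from Proposition~\ref{prop:hardset} and Theorem~\ref{thm:main}.

For the converse, note that relative to any oracle each of the four statements implies (a). For (b) this is the inclusion $\QSZK\subseteq\PSPACE$, and for (c) it is Theorem~\ref{thm:upper}. Statement (d) implies (c), because a proper learner for the two states of an EFI pair distinguishes them.

Now suppose that $\NC\subseteq\qTC$. The complete alternating AND/OR tree with $2^k$ leaves then has circuits of majority gates and negations, of constant depth and size $2^{\poly(k)}$. Let $B$ describe the gates and wires of these circuits. Let $\cO$ be any language with $B\in\Ptime^{\cO}=\PP^{\cO}$.

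For a language in $\PSPACE^{\cO}$, Savitch's recursion expresses membership of $z$ as the value of such a tree, with $k=\poly(|z|)$ and leaves computable in $\Ptime^{\cO}$. Evaluate the circuit described by $B$ on these leaves. If the gate values up to one layer are computable in $\Ptime^{\cO}$, then those of the next layer are computable in $\PP^{\cO}=\Ptime^{\cO}$. There are constantly many layers, so $\PSPACE^{\cO}=\Ptime^{\cO}$. Thus (a) fails for every such $\cO$.
\end{proof}

\end{document}
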